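# Joint RKHS and kernel sum-of-squares learning is spatially adaptive: minimax rates with two kernels and a lower bound for one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel sum-of-squares (kSoS) models were designed to enforce non-negativity. Allain and Da Veiga (2026) showed that they can be fitted jointly with functions of a reproducing kernel Hilbert space (RKHS), each with its own kernel, through a finite convex program. They supported joint fitting and distinct kernels by experiments, and left convergence rates open. We prove that both features change the rate. The sum of one RKHS function and one trace-penalized kSoS function, built on two Matérn kernels, attains the minimax squared error $n^{-2s/(2s+d)}$ over the Besov balls of $B^s_{p,\infty}$, for $1<p\le2$ and $s>d/p$. This holds in every dimension, for scattered data, with no logarithmic loss. For $p<2$, kernel ridge regression is polynomially slower with every kernel, and so is the same model fitted sequentially. For positive targets, a sum of two kSoS functions is also minimax. A single trace-penalized kSoS function is polynomially slower on a periodic grid, for every stationary kernel with radially non-increasing spectrum and even after data-driven tuning. The upper bounds come from an exact decomposition of Besov functions into a smooth function and a sum of squares of small trace. As an application, we obtain minimax spatially adaptive quantile curves that never cross.

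**Keywords:** kernel sum-of-squares, spatial adaptivity, minimax rates, Besov spaces

## 1 Introduction

Many functions met in physics and statistics are smooth on most of their domain and vary sharply in a few places. A good estimator must locate these places and refine its resolution there. The Besov spaces $B^s_{p,\infty}$ with $p<2$ describe this situation. With $n$ noisy observations in dimension $d$, the minimax squared error over their balls is of order $n^{-2s/(2s+d)}$. Estimators that are linear in the responses cannot do better than

$$n^{-2s'/(2s'+d)},\qquad s'=s-\frac dp+\frac d2<s, \tag{1}$$

see Donoho and Johnstone (1998).

Kernel ridge regression is linear once its kernel is fixed. Its performance depends strongly on the lengthscale (Sanz-Alonso 2026), but no kernel, stationary or not, beats Equation 1. This is a standard argument in favour of neural networks (Suzuki 2019). The minimax rate is also reached, sometimes up to logarithms, by wavelet shrinkage (Donoho and Johnstone 1998), local bandwidth selection (Lepski et al. 1997) and total variation penalties (Mammen and van de Geer 1997; Tibshirani 2014). In the Gaussian process literature, Ba and Joseph (2012) add to a smooth process a rough one whose local variance is estimated, which requires a non-convex fit.

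Kernel sum-of-squares models were introduced by Marteau-Ferey et al. (2020) for a different purpose, namely to learn non-negative functions by convex optimization. That work bounds their Rademacher complexity. Rudi and Ciliberto (2021) obtained nearly minimax rates for densities that are sums of squares of $L^2$-Sobolev functions. Such results show that imposing non-negativity costs little on classes where linear methods already perform well.

Allain and Da Veiga (2026), building on Vacher et al. (2024) and Allain et al. (2025, 2026), extended the representer theorem and the convex dual to several RKHS and kSoS functions with distinct kernels. They expect sequential fitting to be suboptimal, observe gains from distinct lengthscales, and list convergence rates as future work. We show that their framework is statistically stronger than each of its ingredients. Our contributions are the following:

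- First, we prove that one RKHS function plus one kSoS function attains the minimax rate over Besov balls with $p<2$. For positive targets, so does a sum of two kSoS functions. The kernels are stationary, and no basis, mesh or local bandwidth is used.
- Second, we identify the mechanism. Every Besov function is exactly a smooth function plus a sum of squares whose trace behaves as an $L^1$ norm of the fine details.
- Third, we prove that the second kernel is needed. A single trace-penalized kSoS function is nonlinear in the responses, yet it obeys Equation 1, up to logarithms, for all the usual isotropic kernels and their sums. Sequential fitting obeys it too.
- Fourth, we derive minimax rates for non-crossing multi-quantile regression and for data on an unknown manifold.

The minimax rate and Equation 1 are classical. The new results are that a convex kernel program with an exact representer theorem attains the former, and that the one-kernel kSoS estimator is limited by the latter.

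Section 2 recalls the framework and defines the estimators. Section 3 states the upper and lower bounds, and Section 4 gives the applications. Proofs are in Section 6.

## 2 Kernel sum-of-squares

Let $\mathscr H$ be an RKHS on $\mathcal X$ with feature map $\phi$. A positive semi-definite (PSD) operator $\mathscr A$ on $\mathscr H$ defines the kSoS function $f_{\mathscr A}(x)=\langle\phi(x),\mathscr A\phi(x)\rangle_{\mathscr H}$. If $\mathscr A=\sum_ju_j\otimes u_j$, then

$$f_{\mathscr A}=\sum_ju_j^2,\qquad \operatorname{Tr}\mathscr A=\sum_j\|u_j\|_{\mathscr H}^2 .$$

We use the regularizer

$$\Omega_\lambda(\mathscr A)=\lambda\operatorname{Tr}\mathscr A+\lambda'\|\mathscr A\|_F^2,\qquad 0\le\lambda'\le\lambda^2/n .$$

All results hold for every such $\lambda'$. The Frobenius term is only there to make the dual smooth.

Take a smooth kernel $k_1$ and a rough kernel $k_2$, with spaces $\mathscr H_1$ and $\mathscr H_2$. Let $g\in\mathscr H_1$, and let $\mathscr A_i$ be a PSD operator on $\mathscr H_i$. We consider a signed model and a non-negative model:

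$$\begin{aligned}
\text{(S)}\qquad f&=g+f_{\mathscr A_2}, & \operatorname{pen}(f)&=\mu\|g\|_{\mathscr H_1}^2+\Omega_\lambda(\mathscr A_2),\\
\text{(P)}\qquad f&=f_{\mathscr A_1}+f_{\mathscr A_2}, & \operatorname{pen}(f)&=\Omega_\mu(\mathscr A_1)+\Omega_\lambda(\mathscr A_2).
\end{aligned}$$

The penalty refers to a given pair of components. Writing $\|u\|_n^2=\frac1n\sum_iu(x_i)^2$, the estimator $\hat f$ is any solution of

$$\min\ \|y-f\|_n^2+\operatorname{pen}(f), \tag{2}$$

where the minimum is over both components at once.

By Theorem 3.1 of Allain and Da Veiga (2026), Problem 2 has a solution in which $g$ is a combination of the functions $k_1(\cdot,x_i)$ and each operator is described by an $n\times n$ PSD matrix. The same holds for Problem 7 below. For model (S) with $\lambda'>0$, their Theorem 3.2 gives the unconstrained dual

$$\sup_{\alpha\in\mathbb R^n}\ \alpha^\top y-\frac n4\alpha^\top\alpha-\frac1{4\mu}\alpha^\top\mathbf K_1\alpha-\frac1{4\lambda'}\Big\|\big[\mathbf V\operatorname{Diag}(\alpha)\mathbf V^\top-\lambda\mathbf I\big]_+\Big\|_F^2,$$

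where $\mathbf K_1$ and $\mathbf K_2=\mathbf V^\top\mathbf V$ are the kernel matrices.

## 3 Convergence rates

### 3.1 Two kernels attain the minimax rate

Let $\mathcal X$ be the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ or the cube $[0,1/2]^d\subset\mathbb T$. Let $\mathcal B$ be the set of restrictions to $\mathcal X$ of functions in a fixed ball of $B^s_{p,\infty}(\mathbb T)$. For $0<\ell\le1$, set

$$\|u\|_{m,\ell}^2=\ell^{-d}\sum_{\xi\in\mathbb Z^d}(1+\ell^2|\xi|^2)^m|\hat u(\xi)|^2 .$$

On the cube, we take the infimum over all extensions to $\mathbb T$. We keep the notation $s'=s-d/p+d/2$.

**Assumption 3.1.** *We have $1<p\le2$ and $s>d/p$. The norms of $\mathscr H_1$ and $\mathscr H_2$ are equivalent to $\|\cdot\|_{M,1}$ and $\|\cdot\|_{m,\ell}$, with constants independent of $\ell$, where*

$$\frac d2<m<s',\qquad M>\frac{sp+d}{2(p-1)} .$$

This holds when $k_1$ is the Matérn kernel with smoothness $M-d/2$ and lengthscale 1, and $k_2$ is the Matérn kernel with smoothness $m-d/2$ and lengthscale $\ell$. On the torus the kernels are periodized, and the claim is read from their Fourier coefficients. On the cube it follows by multiplying extensions by a fixed cutoff function.

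**Assumption 3.2.** *We observe $y_i=f^\star(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent, centered and uniformly sub-Gaussian. Each dyadic cube $S\subset\mathcal X$ of volume $|S|\ge(\log n)^2/n$ contains between $cn|S|$ and $Cn|S|$ design points.*

The regular grid satisfies the design condition. By Chernoff's bound, so does an i.i.d. sample from a density bounded above and below, with probability $1-O(n^{-a})$ for every $a$.

All tuning parameters are determined by the lengthscale. We take $\ell$ to be a power of two, with

$$\tfrac12n^{-1/(2s+d)}<\ell\le n^{-1/(2s+d)},\qquad\mu=\ell^{2M},\qquad\lambda=(\ell^d/n)^{1/2}. \tag{3}$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, with the tuning of Equation 3 and for $n$ large enough, the estimator of model (S) satisfies*

$$\sup_{f^\star\in\mathcal B}\ \mathbb E\Big[\|\hat f-f^\star\|_n^2+\|\hat f-f^\star\|_{L^2(\mathcal X)}^2\Big]\le Cn^{-2s/(2s+d)}. \tag{4}$$

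*For every $f_{\min}>0$, the estimator of model (P) satisfies the same bound over $\{f^\star\in\mathcal B:f^\star\ge f_{\min}\}$.*

The rate cannot be improved under Gaussian noise, because $\mathcal B$ contains a Hölder ball (Stone 1982). The proof is in Section 6.3. Its main ingredient is the following deterministic result, proved in Section 6.2.

**Theorem 3.2.** *Under Assumption 3.1, for every sufficiently small power of two $\ell$, every $f\in\mathcal B$ can be written exactly as $f=g+f_{\mathscr A_2}$, with $\mathscr A_2$ PSD and*

$$\ell^{2M}\|g\|_{\mathscr H_1}^2\le C\ell^{2s},\qquad\ell^d\operatorname{Tr}\mathscr A_2\le C\ell^s. \tag{5}$$

*If $f\ge f_{\min}>0$, then moreover $g=f_{\mathscr A_1}$ for a PSD operator with $\ell^{2M}\operatorname{Tr}\mathscr A_1\le C\ell^{2s}$.*

A heuristic computation explains these results. For the kernel $e^{-|x-x'|/\ell}$ on the line, the smallest trace representing a function $F\ge0$ is

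$$\frac1{2\ell}\int F+\frac\ell8\int\frac{(F')^2}{F},$$

where the second term is the penalty of Good and Gaskins (1971). Suppose $F=w+b$, with $b$ a fine detail and $w$ a smooth pedestal. In a joint model the other component can cancel $w$, so the optimizer is free to choose it. Minimizing $w/(2\ell)+\ell(b')^2/(8w)$ over $w$ gives $|b'|/2$, a total variation penalty. This is the variational form of the $\ell^1$ norm used in kernel learning (Micchelli and Pontil 2005). With a single kSoS function, the pedestal is the target itself and the penalty on $b$ stays quadratic.

On the torus, a Gaussian kernel reaches the endpoint $p=1$.

**Proposition 3.1.** *Let $\mathcal X=\mathbb T$, $p=1$ and $d/2<m<s-d/2$. Keep $k_2$, $\ell$ and $\lambda$ as above. Let $k_1$ be the periodic Gaussian kernel with Fourier coefficients $n^{-\ell^2|\xi|^2}$, and let $\mu=n^{-2}$. Under Assumption 3.2, the estimator of model (S) satisfies Equation 4.*

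For $d=m=1$, this covers periodic functions whose derivative of any given order $k\ge1$ has bounded variation. These are the classes for which locally adaptive splines and trend filtering were designed.

### 3.2 One kernel, or sequential fitting, does not

In this subsection, $1\le p<2$, $s>d/p$ and $\mathcal X=\mathbb T$. The design is the regular grid with $n=n_1^d$ points, and the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The upper bounds above apply to this experiment. Put $\varrho=n^{-s'/(2s'+d)}$, so that $\varrho^2$ is the rate in Equation 1.

Call a kernel *monotone* if

$$k(x,x')=\sum_{\xi\in\mathbb Z^d}\kappa(|\xi|)e^{2\pi i\xi\cdot(x-x')}$$

with $\kappa\ge0$ non-increasing and the series absolutely convergent. This class contains the periodized Matérn and Gaussian kernels of every smoothness and lengthscale, their spectral truncations, and all their positive combinations. In particular, it contains every weighted sum of the two kernels used above.

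**Theorem 3.3.** *There are $c>0$, $n_0$ and functions $1\le f_n^\star\le3$, bounded in $B^s_{p,\infty}(\mathbb T)$, with the following property. For $n\ge n_0$, every monotone kernel and every $\lambda>0$, a minimizer $\hat{\mathscr A}$ of $\|y-f_{\mathscr A}\|_n^2+\Omega_\lambda(\mathscr A)$ satisfies, when $f^\star=f^\star_n$,*

$$\mathbb P\left(\|f_{\hat{\mathscr A}}-f_n^\star\|_n^2\le\frac{c\,\varrho^2}{(\log n)^2}\right)\le2\exp\left(-\frac{c\,n^{d/(2s'+d)}}{(\log n)^2}\right). \tag{6}$$

The target does not depend on the kernel or on $\lambda$. By a union bound, the lower bound therefore survives any selection among polynomially many kernels and weights, whether by cross-validation or by an oracle. Merging $k_1$ and $k_2$ into one RKHS thus loses a power of $n$, although model (P) is minimax on these same targets.

The proof, in Section 6.4, compares the optimality conditions for two coupled draws of the noise. It shows that a small risk leaves few frequencies weakly penalized. The estimator is then almost band-limited, and it misses a narrow spike.

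The corresponding statement for the RKHS component is simpler.

**Proposition 3.2.** *Let $\hat g$ be linear in $y$, for instance kernel ridge regression with any kernel. Let $\hat f=\hat g+\hat h$, where $\hat h\ge0$ is any data-dependent correction. Then $\sup_{f^\star\in\mathcal B}\mathbb E\|\hat f-f^\star\|_n^2\ge c\varrho^2$.*

The case $\hat h=0$ is the classical bound. Taking for $\hat h$ a kSoS fit to the residuals shows that model (S) is suboptimal when fitted sequentially.

## 4 Applications to statistical learning problems

### 4.1 Non-crossing multi-quantile regression

Let $(x_i,y_i)$ be i.i.d. copies of $(X,Y)$, and let $q_1^\star,\dots,q_K^\star$ be the conditional quantile functions at fixed levels $0<\tau_1<\dots<\tau_K<1$. We follow the parameterization by increments of Marteau-Ferey et al. (2020) and Allain and Da Veiga (2026). One curve $q_{k_0}$, typically the median, is taken in model (S). Each increment $q_{k+1}-q_k$ is taken in model (P), so that the curves cannot cross anywhere. With the pinball loss $\rho_\tau(u)=\max(\tau u,(\tau-1)u)$, we solve the convex problem

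$$\min\ \frac1n\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}\big(y_i-q_k(x_i)\big)+\operatorname{pen}(q_{k_0})+\sum_{k=1}^{K-1}\operatorname{pen}(q_{k+1}-q_k). \tag{7}$$

As in Madrid Padilla and Chatterjee (2022), errors are measured with $\Psi(u)=\min(u^2,|u|)$.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds, and use the tuning of Equation 3. Assume that $X$ has a density bounded above and below on $\mathcal X$, that $\mathbb EY^2\le C$, and that $q_k^\star\in\mathcal B$ for all $k$. Assume also, for some $c>0$, that $q_{k+1}^\star-q_k^\star\ge c$, and that $Y$ has a conditional density which is at least $c$ within distance $c$ of each $q_k^\star(X)$. Then, for $n$ large enough,*

$$\sum_{k=1}^K\mathbb E\int_{\mathcal X}\Psi(\hat q_k-q_k^\star)\le Cn^{-2s/(2s+d)} .$$

Truncating all curves at $\pm\sup_{f\in\mathcal B}\|f\|_\infty$ preserves their order and gives the same bound in squared $L^2$ error. The proof is in Section 6.5.

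### 4.2 Unknown geometry and unknown smoothness

The estimators use only kernel evaluations, so they need no coordinates on the support of the data.

**Proposition 4.1.** *Let $\mathcal X$ be the cube. Let $\Phi$ be an unknown diffeomorphism of $\mathbb R^D$ such that all derivatives of positive order of $\Phi$ and $\Phi^{-1}$ are bounded. Suppose that only the points $\Phi(x_i,0)$ are observed, and use the Matérn kernels of $\mathbb R^D$ with the smoothness and lengthscales of Section 3.1. Then Theorems 3.1 and 4.1 still hold, with rates that depend on $d$ and not on $D$.*

*Proof.* Composition with $\Phi$ is an isomorphism of $L^2(\mathbb R^D)$ and of each Sobolev space. It is therefore an isomorphism of each ambient Matérn RKHS, uniformly in $\ell\le1$. The restriction of a Matérn kernel to $\mathbb R^d\times\{0\}$ is the Matérn kernel of $\mathbb R^d$ with the same parameters. The pulled-back kernels thus satisfy Assumption 3.1. □

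One pair of kernels serves all $(s,p)$ allowed by Assumption 3.1, and only $\ell$ depends on $s$. For random design and bounded responses, one can select among the truncated least-squares estimators for the $O(\log n)$ dyadic values of $\ell$ on a hold-out sample. This costs a constant factor and an additive $O(\log\log n/n)$ (Györfi et al. 2002, Theorem 7.1), so $s$ and $p$ need not be known.

## 5 Conclusion

A kSoS function learned jointly with a smoother component acts as a local smoothing parameter, while the problem remains convex and finite-dimensional. Two stationary kernels then attain Besov rates that kernel ridge regression, sequential fitting and a single monotone kSoS kernel all miss by a power of $n$.

Some cases remain open. Theorem 3.3 concerns the in-sample error on a periodic grid, and it does not cover large Frobenius weights or non-monotone kernels. The upper bounds do not cover $p<1$, nor targets that touch zero in model (P).

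## References

Allain, L., and S. Da Veiga. 2026. "Joint Learning of RKHS and Kernel Sum-of-Squares Functions: A Representer Theorem and Its Convex Dual."

Allain, L., S. Da Veiga, and B. Staber. 2025. "Scalable and Adaptive Prediction Bands with Kernel Sum-of-Squares." *Advances in Neural Information Processing Systems* 38.

Allain, L., S. Da Veiga, and B. Staber. 2026. *Asymmetric Conformal Prediction with Penalized Kernel Sum-of-Squares.* arXiv:2601.22834.

Ba, S., and V. R. Joseph. 2012. "Composite Gaussian Process Models for Emulating Expensive Functions." *Annals of Applied Statistics* 6 (4).

Bellec, P., and A. Tsybakov. 2017. "Bounds on the Prediction Error of Penalized Least Squares Estimators with Convex Penalty." In *Modern Problems of Stochastic Analysis and Statistics*. Springer.

Donoho, D., and I. Johnstone. 1998. "Minimax Estimation via Wavelet Shrinkage." *Annals of Statistics* 26 (3).

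Dupont, T., and R. Scott. 1980. "Polynomial Approximation of Functions in Sobolev Spaces." *Mathematics of Computation* 34.

Giné, E., and R. Nickl. 2016. *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.

Good, I. J., and R. A. Gaskins. 1971. "Nonparametric Roughness Penalties for Probability Densities." *Biometrika* 58 (2).

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk. 2002. *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Ledoux, M., and M. Talagrand. 1991. *Probability in Banach Spaces.* Springer.

Lepski, O., E. Mammen, and V. Spokoiny. 1997. "Optimal Spatial Adaptation to Inhomogeneous Smoothness." *Annals of Statistics* 25 (3).

Madrid Padilla, O. H., and S. Chatterjee. 2022. "Risk Bounds for Quantile Trend Filtering." *Biometrika* 109 (3).

Mammen, E., and S. van de Geer. 1997. "Locally Adaptive Regression Splines." *Annals of Statistics* 25 (1).

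Marteau-Ferey, U., F. Bach, and A. Rudi. 2020. "Non-Parametric Models for Non-Negative Functions." *Advances in Neural Information Processing Systems* 33.

Micchelli, C., and M. Pontil. 2005. "Learning the Kernel Function via Regularization." *Journal of Machine Learning Research* 6.

Rudi, A., and C. Ciliberto. 2021. "PSD Representations for Effective Probability Models." *Advances in Neural Information Processing Systems* 34.

Runst, T., and W. Sickel. 1996. *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations.* De Gruyter.

Sanz-Alonso, D. 2026. *Non-Asymptotic Analysis of Matérn Regression: The Roles of Target and Kernel Lengthscales.* arXiv:2608.22553.

Stone, C. 1982. "Optimal Global Rates of Convergence for Nonparametric Regression." *Annals of Statistics* 10 (4).

Suzuki, T. 2019. "Adaptivity of Deep ReLU Network for Learning in Besov and Mixed Smooth Besov Spaces." *International Conference on Learning Representations*.

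Tibshirani, R. J. 2014. "Adaptive Piecewise Polynomial Estimation via Trend Filtering." *Annals of Statistics* 42 (1).

Tropp, J. 2012. "User-Friendly Tail Bounds for Sums of Random Matrices." *Foundations of Computational Mathematics* 12.

Vacher, A., B. Muzellec, F. Bach, F.-X. Vialard, and A. Rudi. 2024. "Optimal Estimation of Smooth Transport Maps with Kernel SoS." *SIAM Journal on Mathematics of Data Science* 6 (2).

## 6 Proofs

### 6.1 Notations

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $\ell$ or the target. We write $\ell=2^{-J}$ and $r=(n\ell^d)^{-1/2}$. Equation 3 gives $r\asymp\ell^s$ and $\lambda=r\ell^d$. Assumption 3.1 implies $M>s\ge s'>m$.

A *cell* is a dyadic cube $Q\subset\mathcal X$ of side $\ell$. We write $u_Q$ for the restriction of $u$ to $Q$, rescaled to $I=[0,1]^d$. Let $\mathcal P$ be the polynomials of degree at most $2\lceil M\rceil$, and define the seminorms

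$$[v]=\inf_{P\in\mathcal P}\|v-P\|_{H^m(I)},\qquad N(u)=\ell^d\sum_Q[u_Q].$$

We use four standard facts.

**(F1)** The norm $\|u\|_{m,\ell}$ is uniformly equivalent to the $H^m$ norm of $u(\ell\,\cdot)$ on the torus of side $1/\ell$. Since $m>d/2$, there is $C_1$ such that

$$\|u\|_\infty\le C_1\|u\|_{m,\ell},\qquad\|uv\|_{m,\ell}\le C_1\|u\|_{m,\ell}\|v\|_{m,\ell},\qquad\sum_Q\|u_Q\|_{H^m(I)}^2\lesssim\|u\|_{m,\ell}^2 .$$

The space $H^m(I)$ is also an algebra embedded in $L^\infty(I)$.

**(F2)** For $a>0$ and $v\in H^a(I)$, some polynomial $P$ of degree less than $\lceil a\rceil$ satisfies $\|v-P\|_{H^a(I)}\lesssim|v|_a$, where $|\cdot|_a$ is the Sobolev–Slobodeckij seminorm (Dupont and Scott 1980). The square of this seminorm is superadditive over disjoint cubes. Rescaling a cube of side $h$ to $I$ multiplies it by $h^{2a-d}$.

**(F3)** Let $\psi_{jk}$, $j\ge0$, be periodized compactly supported orthogonal wavelets of regularity larger than $M+1$, normalized by $\|\psi_{jk}\|_2^2=2^{-jd}$. If $u=c_0+\sum_{j,k}c_{jk}\psi_{jk}$, then $\|u\|_{H^a}^2\asymp c_0^2+\sum2^{j(2a-d)}c_{jk}^2$ for $0\le a\le M$. On the Besov ball, $|c_0|\lesssim1$ and $2^{-jd}\sum_k|c_{jk}|^p\lesssim2^{-jsp}$ (Giné and Nickl 2016, Chapter 4).

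**(F4)** If $F$ is smooth with $F(0)=0$, then $\|F(u)\|_{H^M}\le C(F,\|u\|_\infty)\|u\|_{H^M}$ (Runst and Sickel 1996, Section 5.3).

Finally, fix $m'\in(d/2,m)$. Since $\mathcal P$ is finite-dimensional, $\|v\|_{H^m(I)}\lesssim\|v\|_1+[v]$. Combine this with $\|v\|_2^2\le\|v\|_1\|v\|_\infty$ and with interpolation between $L^2$ and $H^m$. For some $\nu\in(0,1)$, we obtain

$$\|v\|_{H^{m'}(I)}\lesssim\|v\|_1+\|v\|_1^{1-\nu}[v]^\nu. \tag{8}$$

### 6.2 Decomposition theorem

*Proof of Theorem 3.2.* It suffices to work on $\mathbb T$ and to restrict to $\mathcal X$ at the end.

Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)^2=1$. Choose $\tilde\chi\in C_c^\infty((-2,2)^d)$ equal to 1 on $[-1,1]^d$. For a small power of two $h$ and $z\in(h\mathbb Z/\mathbb Z)^d$, put $\chi_{h,z}=\chi((\cdot-z)/h)$. Write $\chi_z=\chi_{\ell,z}$, and define $\tilde\chi_z$ in the same way. By Assumption 3.1, we can fix $t$ with

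$$1+\frac d{2M}<t<p-\frac{sp}{2M}.$$

**First step: a smooth part.** For $j\le J$, set $T_j=\ell^s2^{2M(J-j)}$. Let $g_0$ collect $c_0$ and the wavelet terms of $f$ with $j\le J$ and $|c_{jk}|\le T_j$. By (F3),

$$\ell^{2M}\|g_0\|_{H^M}^2\lesssim\ell^{2M}+\sum_{j\le J}2^{-2M(J-j)}T_j^{2-p}2^{-jsp}\lesssim\ell^{2s}\sum_{i\ge0}2^{i(sp-2M(p-1))}\lesssim\ell^{2s}.$$

**Second step: local sizes of the remainder.** Let $b=f-g_0$ and $a_z=\|\tilde\chi_zb\|_{m,\ell}$. We claim that

$$\ell^d\sum_za_z^t\lesssim\ell^{st},\qquad\max_za_z\lesssim\ell^{(s-d/p)/2}. \tag{9}$$

Let $b_j$ be the part of $b$ at level $j$, and let $a_{jz}=\|\tilde\chi_zb_j\|_{m,\ell}$.

Suppose $j\le J$. Then $\|\tilde\chi_z\psi_{jk}\|_{m,\ell}\lesssim1$. Each $\tilde\chi_z$ meets $O(1)$ wavelets of level $j$, and each such wavelet meets $O(2^{(J-j)d})$ cutoffs. Therefore

$$\ell^d\sum_za_{jz}^t\lesssim2^{-jd}\sum_{k:|c_{jk}|>T_j}|c_{jk}|^t\lesssim T_j^{t-p}2^{-jsp}=\ell^{st}2^{-(J-j)(2M(p-t)-sp)}.$$

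We also have $a_{jz}\lesssim2^{-j(s-d/p)}$. Moreover $b_j=0$ unless $T_j\lesssim1$, which forces $j\ge J/2-O(1)$ because $M>s$.

Suppose $j>J$. By (F1) and (F3),

$$a_{jz}\lesssim2^{(j-J)(m-d/2)}\Big(\sum_{k\sim z}c_{jk}^2\Big)^{1/2},$$

where $k\sim z$ means that $\psi_{jk}$ meets $\tilde\chi_z$. Each $k$ occurs for $O(1)$ values of $z$. Since $p\le2$, it follows that

$$\ell^d\sum_za_{jz}^p\lesssim\ell^{sp}2^{-(j-J)p(s'-m)}.$$

This bounds the normalized $t$-norm over $z$, as $t<p$. It also gives $a_{jz}\lesssim\ell^{s-d/p}2^{-(j-J)(s'-m)}$. Summing these geometric bounds over $j$ by the triangle inequality proves Equation 9.

**Third step: local square roots.** For any $\Theta>0$ with $\Theta\ge2C_1a_z$, the binomial series and (F1) give

$$\chi_z^2(\Theta+b)=u_z^2,\qquad u_z=\sqrt\Theta\,\chi_z\sqrt{1+\tilde\chi_zb/\Theta},\qquad\|u_z\|_{m,\ell}^2\lesssim\Theta. \tag{10}$$

We take $\Theta_z=\ell^s2^{i(z)}$, where $i(z)\ge0$ is the smallest admissible integer. Let $E_i=\{z:i(z)=i\}$. Equation 9 implies

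$$|E_i|\lesssim\ell^{-d}2^{-it},$$

and $E_i$ is empty unless $\ell^s2^i\lesssim\ell^{(s-d/p)/2}$. Only non-empty sets $E_i$ are considered below.

**Fourth step: a smooth pedestal.** The function $\sum_z\Theta_z\chi_z^2$ may be too irregular to subtract from $g_0$, so we widen its high parts. Put $h_i=\ell2^{\lceil i/(2M)\rceil}$, which is $O(\ell^{1/2})$. Let $\eta_i$ be the sum of $\chi_{h_i,z'}^2$ over those $z'$ for which $\chi_{h_i,z'}$ meets some $\chi_z$ with $z\in E_i$. There are $O(|E_i|)$ such $z'$, and $\eta_i=1$ on the support of each of these $\chi_z$. Hence

$$\eta_i-\sum_{z\in E_i}\chi_z^2=\eta_i\sum_{z\notin E_i}\chi_z^2=\sum_{z'}\sum_{z\notin E_i}(\chi_{h_i,z'}\chi_z)^2 .$$

The last sum has $O(|E_i|(h_i/\ell)^d)$ non-zero terms, and each product $\chi_{h_i,z'}\chi_z$ has $\|\cdot\|_{m,\ell}$ norm $O(1)$.

Set $w=\ell^s\sum_i2^i\eta_i$ and $g=g_0-w$. Then

$$f-g=b+w=\sum_zu_z^2+\ell^s\sum_i2^i\Big(\eta_i-\sum_{z\in E_i}\chi_z^2\Big).$$

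This is a finite sum of squares $f_{\mathscr A_2}$, with

$$\operatorname{Tr}\mathscr A_2\lesssim\ell^s\sum_i2^i|E_i|(h_i/\ell)^d\lesssim\ell^{s-d}\sum_i2^{i(1+d/(2M)-t)}\lesssim\ell^{s-d}.$$

Bounded overlap gives $\|\eta_i\|_{H^a}^2\lesssim|E_i|h_i^{d-2a}$ for integer $a$, and interpolation extends this to $a=M$. Thus

$$\ell^M\|w\|_{H^M}\lesssim\ell^s\sum_i2^i(|E_i|h_i^d)^{1/2}(\ell/h_i)^M\lesssim\ell^s\sum_i2^{i(1+d/(2M)-t)/2}\lesssim\ell^s .$$

This proves Equation 5.

Finally, $\|b+w\|_\infty\lesssim\ell^{(s-d/p)/2}$. If $f\ge f_{\min}$ and $\ell$ is small, then $g$ is bounded on $\mathbb T$ and $g\ge f_{\min}/2$ on $\mathcal X$. Apply (F4) to a smooth $F$ with $F(0)=0$ that equals the square root on $[f_{\min}/2,\infty)$. The operator $\mathscr A_1=F(g)\otimes F(g)$ has the required properties. □

### 6.3 Upper bounds for least squares

**Lemma 6.1.** *In both models, $rN(f)\lesssim\operatorname{pen}(f)+r^2(1+\|f\|_1)$.*

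*Proof.* Write $f_{\mathscr A_2}=\sum_ju_j^2$. By (F1),

$$N(f_{\mathscr A_2})\lesssim\ell^d\sum_j\sum_Q\|(u_j)_Q\|_{H^m(I)}^2\lesssim\ell^d\operatorname{Tr}\mathscr A_2 .$$

Thus $rN(f_{\mathscr A_2})\lesssim\lambda\operatorname{Tr}\mathscr A_2$. By Cauchy–Schwarz and (F2), $N(g)\lesssim\ell^M\|g\|_{\mathscr H_1}$, so $rN(g)\lesssim r^2+\mu\|g\|_{\mathscr H_1}^2$. This settles model (S).

For model (P), write $f_{\mathscr A_1}=\sum_jv_j^2$. On each cell, (F2) gives $(v_j)_Q=P_j+e_j$ with $P_j^2\in\mathcal P$. The numbers $\beta_Q^2=\sum_j\|e_j\|_{H^m(I)}^2$ satisfy $\ell^d\sum_Q\beta_Q^2\lesssim\mu\operatorname{Tr}\mathscr A_1$. We have $(v_j)_Q^2-P_j^2=e_j(2P_j+e_j)$ and $\|P_j\|_{H^m(I)}\lesssim\|(v_j)_Q\|_2+\|e_j\|_{H^m(I)}$. Consequently

$$[(f_{\mathscr A_1})_Q]\lesssim\beta_Q^2+\beta_Q\|(f_{\mathscr A_1})_Q\|_1^{1/2}.$$

Summing over cells and using $0\le f_{\mathscr A_1}\le f$ gives

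$$N(f_{\mathscr A_1})\lesssim\mu\operatorname{Tr}\mathscr A_1+(\mu\operatorname{Tr}\mathscr A_1)^{1/2}\|f\|_1^{1/2}.$$

Multiplying by $r\lesssim1$ concludes the proof. □

**Lemma 6.2.** *Under Assumption 3.2, $\|u\|_2\lesssim\|u\|_n+\gamma_nN(u)$, where $\gamma_n=(n\ell^{2d})^{-1/2}\log n$.*

Since $s>d/2$, the sequence $\gamma_n$ decays polynomially.

*Proof.* Partition $\mathcal X$ into dyadic cubes $S$ whose volume is a large constant multiple of $(\log n)^2/n$. Every $P\in\mathcal P$ satisfies $|P|\ge\frac12\sup_S|P|$ on a dyadic subcube of fixed relative size. The design condition then gives

$$|S|\sup_SP^2\lesssim\frac1n\sum_{x_i\in S}P(x_i)^2 .$$

Let $e_S$ be the uniform distance on $S$ from $u$ to $\mathcal P$. Applying this inequality to a best approximation yields

$$\int_Su^2\lesssim\frac1n\sum_{x_i\in S}u(x_i)^2+|S|e_S^2 .$$

By (F2) and $m>d/2$, we have $\sum_{S\subset Q}e_S^2\lesssim[u_Q]^2$. Sum over $S$ and use $\sum_Q[u_Q]^2\le\ell^{-2d}N(u)^2$. □

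*Proof of Theorem 3.1.* Put $\Delta=\hat f-f^\star$ and $\mathcal T=\|\Delta\|_n^2+\operatorname{pen}(\hat f)$. By Theorem 3.2, $f^\star$ belongs to the model with $\operatorname{pen}(f^\star)\lesssim r^2$. Here each Frobenius term is negligible, being at most $1/n$ times the square of the corresponding trace term. Optimality of $\hat f$ and Lemma 6.1 give

$$\mathcal T\le2\langle\varepsilon,\Delta\rangle_n+Cr^2,\qquad rN(\Delta)\lesssim\operatorname{pen}(\hat f)+r^2+r\|\Delta\|_1. \tag{11}$$

With Lemma 6.2, for $n$ large,

$$rN(\Delta)\lesssim\mathcal T+r^2,\qquad\|\Delta\|_2\lesssim\sqrt{\mathcal T}+\gamma_n(\mathcal T+r^2)/r. \tag{12}$$

For $x_i\in Q$, let $z_i\in I$ be the rescaled point. Let $Z_Q$ be the norm of the linear form $v\mapsto r\sum_{x_i\in Q}\varepsilon_iv(z_i)$ on $H^{m'}(I)$. Point evaluations are uniformly bounded on this Hilbert space, and $Q$ contains $O(r^{-2})$ points. Each moment of $Z_Q$ is therefore bounded.

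By Equation 8, Young's inequality and Cauchy–Schwarz, for every $\vartheta>0$,

$$\langle\varepsilon,\Delta\rangle_n\le r\ell^d\sum_QZ_Q\|\Delta_Q\|_{H^{m'}(I)}\le\vartheta\,rN(\Delta)+C_\vartheta\,rW\|\Delta\|_2 .$$

Here $W^2=\ell^d\sum_Q(Z_Q+Z_Q^{1/(1-\nu)})^2$, and each moment of $W$ is bounded. No maximum over cells is taken, which is why no logarithm appears.

Fix $\vartheta$ small. Equations 11 and 12 yield

$$\mathcal T\le\tfrac14\mathcal T+C\Big(r^2+rW\sqrt{\mathcal T}+\gamma_nW(\mathcal T+r^2)\Big).$$

On the event $C\gamma_nW\le1/4$, we deduce $\mathcal T\lesssim r^2(1+W^2)$ and then $\|\Delta\|_2\lesssim r(1+W^2)$.

The complementary event has probability $O(n^{-a})$ for every $a$. On it, Equations 11 and 12 still give $\mathcal T\lesssim1+\|\varepsilon\|_n^2$ and $\|\Delta\|_2\lesssim(1+\mathcal T)/r$. Its contribution to the expectation is $o(r^2)$ by Cauchy–Schwarz. □

*Proof of Proposition 3.1.* Fix any $M>s$ in the definition of $\mathcal P$. The preceding proof uses $k_1$ only through Equation 11, which we now establish.

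Put $N_1(u)=\ell^d\sum_z\|\tilde\chi_zu\|_{m,\ell}$, so that $N\lesssim N_1$. If $u$ is a trigonometric polynomial of degree $O(2^j)$ with $j\ge J$, then

$$N_1(u)\lesssim2^{(j-J)(m+d/2)}\|u\|_1. \tag{13}$$

Indeed, $u$ equals its convolution with the periodization of $2^{jd}\varphi(2^j\cdot)$, for a fixed Schwartz function $\varphi$. By scaling, every translate of this periodization has $N_1$ norm $O(2^{(j-J)(m+d/2)})$.

Let $g_0$ be a smooth truncation of $f^\star$ to frequencies $|\xi|\le1/\ell$, and let $b=f^\star-g_0$. The Littlewood–Paley blocks of $b$ have $L^1$ norms $O(2^{-js})$. Equation 13 gives $N_1(b)\lesssim\ell^s$. Apply Equation 10 with $\Theta_z=\ell^s+2C_1\|\tilde\chi_zb\|_{m,\ell}$, for which $\sum_z\Theta_z\lesssim\ell^{s-d}$.

Let $F_z=C\ell^d\sum_{|\xi|\le c/\ell}e^{2\pi i\xi\cdot(\cdot-z)}$. We take $c\le1/2$ small and $C$ large, so that $F_z\ge2$ on the support of $\chi_z$. The function $F_z$ has $\|\cdot\|_{m,\ell}$ norm $O(1)$. Multiplying it by $\sqrt{1-\chi_z^2/F_z^2}$ on the support of $\chi_z$ adds a smooth bump at scale $\ell$. Hence $F_z^2-\chi_z^2$ is the square of a function of norm $O(1)$.

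With $g^\star=g_0-\sum_z\Theta_zF_z^2$, we get $f^\star=g^\star+f_{\mathscr A^\star}$ and $\operatorname{Tr}\mathscr A^\star\lesssim\ell^{s-d}$. The function $g^\star$ is bounded because $s>d$, and its frequencies satisfy $|\xi|\le1/\ell$. Thus $\mu\|g^\star\|_{\mathscr H_1}^2\lesssim1/n$, and the first inequality in Equation 11 follows.

Let $\hat g_{\rm hi}$ be the part of the fitted function $\hat g$ with frequencies $|\xi|>2/\ell$. At these frequencies, $\mu n^{\ell^2|\xi|^2}\gtrsim(1+\ell^2|\xi|^2)^m$. By (F1), the function $e=\hat g_{\rm hi}+f_{\hat{\mathscr A}_2}-f_{\mathscr A^\star}$ therefore satisfies

$$r\big(N(e)+\|e\|_1\big)\lesssim\operatorname{pen}(\hat f)+r^2 .$$

The difference $\Delta-e$ has degree at most $2/\ell$, so Equation 13 gives $N(\Delta-e)\lesssim\|\Delta\|_1+\|e\|_1$. This proves the second inequality in Equation 11. □

### 6.4 Lower bounds

In this subsection, constants do not depend on the kernel or on $\lambda$. Put $\omega=n^{-1/(2s'+d)}$. Then $\varrho=\omega^{s'}$ and $n\varrho^2=\omega^{-d}$. Since $s'>d/2$, we also have $\varrho^2\le n^{-1/2}$.

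*Proof of Theorem 3.3.* Let $\psi\ne0$ be a real Schwartz function whose Fourier transform is supported in $1\le|\xi|\le2$. Let $h$ be the periodization of $\omega^{s-d/p}\psi(\cdot/\omega)$. Its frequencies lie in $1/\omega\le|\xi|\le2/\omega$, and $2/\omega<n_1/2$ for large $n$. Moreover,

$$\|h\|_p\lesssim\omega^s,\qquad\|h\|_\infty\to0,\qquad\|h\|_n=\|h\|_2\asymp\varrho .$$

The target $f^\star=2+h$ is thus bounded in $B^s_{p,\infty}$ and takes values in $[1,3]$.

We first treat $\lambda'=0$. Write $\hat f=f_{\hat{\mathscr A}}$, $\Delta=\hat f-f^\star$ and $\delta^2=\mathbb E\|\Delta\|_n^2$. We show that $\delta\gtrsim\varrho/\log n$. For this purpose we may assume $\delta\le\varrho$.

**First step: optimality conditions.** Frequencies on the grid belong to $(\mathbb Z/n_1\mathbb Z)^d$. Let $|\xi|$ be the smallest Euclidean norm of a representative. Let $\Lambda_R=\{|\xi|\le R\}$, and let $\Pi_R$ be the corresponding Fourier projection. We have $|\Lambda_R|\asymp\min(1+R,n_1)^d$.

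The eigenvalues of $\mathbf K/n$ are $\bar\kappa_\xi=\sum_{\zeta\in\xi+n_1\mathbb Z^d}\kappa(|\zeta|)$. Put $w_\xi=\lambda/(2\bar\kappa_\xi)\in(0,\infty]$. Then

$$w_{\xi'}\lesssim w_\xi\quad\text{whenever }|\xi'|\le|\xi|. \tag{14}$$

Indeed, a centered ball of radius $R$ that meets the coset of $\xi$ also meets that of $\xi'$. It then contains $\asymp(1+R/n_1)^d$ points of each. Integrating over the level sets of $\kappa$ proves Equation 14.

By the representer theorem, $\hat f=|G|^2$ on the grid, where the $\mathbb R^n$-valued field $G$ minimizes

$$\big\|y-|G|^2\big\|_n^2+2\mathcal E(G),\qquad\mathcal E(G)=\sum_\xi w_\xi|\hat G(\xi)|^2 .$$

Let $\alpha=y-\hat f=\varepsilon-\Delta$. On fields of finite energy $\mathcal E$, define the quadratic form

$$\mathcal Q(U)=\mathcal E(U)-\langle\alpha,|U|^2\rangle_n .$$

Adding a small rank-one operator to $\hat{\mathscr A}$ shows that $\mathcal Q\ge0$. Rescaling $\hat{\mathscr A}$ shows that $\mathcal Q(G)=0$. The associated bilinear form therefore satisfies

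$$\mathcal Q(G,U)=0\quad\text{for every }U\text{ of finite energy}. \tag{15}$$

In particular, $\mathbb E\,\mathcal E(G)=\mathbb E\langle\varepsilon-\Delta,f^\star+\Delta\rangle_n\lesssim\delta$, while $\mathbb E\|G\|_n^2\ge1-\delta$. Hence some $w_\xi$ is at most $\log n$. Define

$$R_0=\max\{|\xi|:w_\xi\le\log n\},\qquad G_0=\Pi_{R_0}G,\qquad G_1=G-G_0 .$$

Since $\|G_1\|_n^2\le\mathcal E(G)/\log n$, we have $\mathbb E\|G_0\|_n^2\ge1/2$ for large $n$.

We also use the truncation $G^\flat=G\,\mathbf 1\{\hat f\le4\}$. Where $\hat f>4$, we have $\Delta>1$ and $\hat f\le4\Delta^2$. Thus $|G-G^\flat|\le2|\Delta|$ everywhere.

**Second step: few frequencies are weakly penalized.** Fix $\xi$ with $R=|\xi|\ge R_0$ and $w_\xi<\infty$, and put $v^2=|\Lambda_R|/n$. We claim that

$$v\lesssim(1+w_\xi)\delta. \tag{16}$$

Let $\tilde\varepsilon$ be an independent copy of $\varepsilon$. Set $\tilde\theta=\Pi_{2R}\tilde\varepsilon$ and $\theta=\tilde\theta-\Pi_{2R}\varepsilon$. Then $\varepsilon'=\varepsilon+\theta$ has the same law as $\varepsilon$, and $\mathbb E\|\theta\|_n^2\lesssim v^2$. We put primes on all quantities computed from $\varepsilon'$. We have $\alpha'-\alpha=\theta-(\Delta'-\Delta)$, and therefore

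$$0\le\mathcal Q'(G)\le\mathcal Q'(G)+\mathcal Q(G')=\langle\alpha'-\alpha,\Delta'-\Delta\rangle_n\le\langle\theta,\Delta'-\Delta\rangle_n .$$

It follows that

$$\mathbb E\,\mathcal Q'(G)\lesssim v\delta. \tag{17}$$

Consider the test field $U=\Pi_R(\tilde\theta G^\flat)$. Given $\varepsilon$, it is centered Gaussian. The covariance of $\tilde\theta$ is at most $\sigma^2\mathbf I$, each row of $\Pi_R$ has squared norm $v^2$, and $|G^\flat|\le2$. At every grid point, this gives

$$\mathbb E\big[|U(x)|^2\mid\varepsilon\big]\lesssim v^2,\qquad\mathbb E\big[|U(x)|^4\mid\varepsilon\big]\lesssim v^4 .$$

Using Equation 14, $\mathbb E\|\alpha'\|_n^2\lesssim1$ and Cauchy–Schwarz, we obtain

$$\mathbb E\,\mathcal Q'(U)\lesssim(1+w_\xi)v^2,\qquad\mathbb E\big|\langle\Delta'-\Delta,G\cdot U\rangle_n\big|\lesssim\delta v. \tag{18}$$

For any field $F$ that depends only on $\varepsilon$,

$$\mathbb E\big[\|\Pi_R(\tilde\theta F)\|_n^2\mid\varepsilon\big]=\frac{\sigma^2}n\sum_{\zeta\in\Lambda_R}\sum_{\eta\in\Lambda_{2R}}|\hat F(\zeta-\eta)|^2 .$$

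This quantity lies between $\sigma^2v^2\|\Pi_RF\|_n^2$ and $\sigma^2v^2\|F\|_n^2$. Apply these bounds to $G$ and to $G-G^\flat$. Since $U$ is conditionally centered,

$$\mathbb E\langle\theta,G\cdot U\rangle_n=\mathbb E\big\langle\Pi_R(\tilde\theta G),\Pi_R(\tilde\theta G^\flat)\big\rangle_n\ge\sigma^2v^2(1/2-C\delta)\gtrsim v^2 .$$

On the other hand, Equation 15 gives

$$\langle\theta,G\cdot U\rangle_n=\langle\Delta'-\Delta,G\cdot U\rangle_n-\mathcal Q'(G,U).$$

Cauchy–Schwarz for the non-negative form $\mathcal Q'$, with Equations 17 and 18, now yields

$$v^2\lesssim\delta v+\big((1+w_\xi)\delta v^3\big)^{1/2}.$$

This proves Equation 16.

Apply Equation 16 to a frequency defining $R_0$, and then to each frequency beyond $R_0$. Since $\sum_\xi|\Lambda_{|\xi|}|^{-1}\le1+\log n$, we get

$$|\Lambda_{R_0}|\lesssim n\delta^2(\log n)^2,\qquad\Sigma:=\sum_{|\xi|>R_0}w_\xi^{-2}\lesssim n\delta^2\log n. \tag{19}$$

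**Third step: the solution is almost band-limited.** Let $\mathbf T$ be the Fourier multiplier $w_\xi^{-1}\mathbf 1\{|\xi|>R_0\}$. Its norm is at most $1/\log n$. Equation 15 gives $G_1=\mathbf T(\alpha G)$, that is,

$$G_1=\mathbf T(\varepsilon G_0)+\mathbf T(\varepsilon G_1)-\mathbf T(\Delta G^\flat)-\mathbf T\big(\Delta(G-G^\flat)\big). \tag{20}$$

We use the Gaussian series inequality of Tropp (2012, Theorem 1.5). For fixed $n\times n$ matrices $\mathbf B_i$, let $V$ be the larger of the norms of $\sum_i\mathbf B_i\mathbf B_i^\top$ and $\sum_i\mathbf B_i^\top\mathbf B_i$. Then $\mathbb P(\|\sum_i\varepsilon_i\mathbf B_i\|\ge u)\le2n\,e^{-u^2/(2\sigma^2V)}$.

For the series $\mathbf T\operatorname{Diag}(\varepsilon)\Pi_{R_0}$, these two sums equal $(|\Lambda_{R_0}|/n)\mathbf T^2$ and $(\Sigma/n)\Pi_{R_0}$, because circulant matrices have constant diagonals. By Equation 19, $V\lesssim\delta^2\log n$. With positive probability, we thus have simultaneously

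$$\|\mathbf T\operatorname{Diag}(\varepsilon)\Pi_{R_0}\|\lesssim\delta\log n,\qquad\max_i|\varepsilon_i|\le\tfrac12\log n,\qquad\|\Delta\|_n\le2\delta .$$

Fix such an outcome, on which $\|G\|_n\lesssim1$. The first three terms of Equation 20 have norms at most $C\delta\log n$, $\frac12\|G_1\|_n$ and $C\delta$. In the last term, every Fourier coefficient of $\Delta(G-G^\flat)$ has norm at most $2\|\Delta\|_n^2$. Its norm is therefore $O(\sqrt\Sigma\,\delta^2)=O(\delta\sqrt{\log n})$, since $\delta^2\le n^{-1/2}$. We conclude that

$$\|G_1\|_n\lesssim\delta\log n .$$

**Fourth step: the spike is missed.** If $2R_0\ge1/\omega$, then $|\Lambda_{R_0}|\gtrsim n\varrho^2$, and Equation 19 gives $\delta\gtrsim\varrho/\log n$.

Otherwise, $h$ is orthogonal to $|G_0|^2$. Since $\hat f=|G_0|^2+2G\cdot G_1-|G_1|^2$,

$$\|h\|_n^2+\langle h,\Delta\rangle_n=\langle h,\hat f\rangle_n\le2\|hG\|_n\|G_1\|_n+\|G_1\|_n^2 .$$

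Moreover, $\|hG\|_n^2=\langle h^2,f^\star+\Delta\rangle_n\lesssim\varrho^2$. Hence $\varrho^2\lesssim\varrho\delta\log n+(\delta\log n)^2$, and again $\delta\gtrsim\varrho/\log n$.

**Fifth step: concentration.** The vector of fitted values is the image of $y$ under a proximal map. As in Bellec and Tsybakov (2017), $\|\Delta\|_n$ is therefore an $n^{-1/2}$-Lipschitz function of $\varepsilon$. Gaussian concentration gives

$$\mathbb E\|\Delta\|_n\ge\delta-\sigma n^{-1/2},\qquad\mathbb P\big(\|\Delta\|_n\le\mathbb E\|\Delta\|_n-u\big)\le e^{-nu^2/(2\sigma^2)}.$$

This proves Equation 6 for $\lambda'=0$.

Now let $\tilde{\mathscr A}$ be a minimizer for some $0<\lambda'\le\lambda^2/n$. The trace-penalized objective exceeds its minimum by at least $\|f_{\mathscr A}-\hat f\|_n^2$. Consequently

$$\|f_{\tilde{\mathscr A}}-\hat f\|_n^2\le\lambda'\|\hat{\mathscr A}\|_F^2\le(\lambda\operatorname{Tr}\hat{\mathscr A})^2/n\le\|y\|_n^4/n .$$

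Outside an event of probability $e^{-cn}$, this is $O(1/n)=o(\varrho^2/(\log n)^2)$. The theorem follows after decreasing $c$. □

*Proof of Proposition 3.2.* Write $\hat g=\mathbf Sy$ on the grid. We have $|\hat f-f^\star|\ge(\mathbf Sy-f^\star)_+$. Changing the signs of $f^\star$ and $\varepsilon$ changes the sign of $\mathbf Sy-f^\star$. The risks of $\hat f$ at $f^\star$ and $-f^\star$ thus sum to at least the risk of $\hat g$ at $f^\star$.

For $\hat g$ we recall the classical argument. The ball $\mathcal B$ contains $L\asymp\omega^{-d}$ disjointly supported smooth bumps $h_j$, of width $\omega$ and height $c\omega^{s-d/p}$. They satisfy $\|h_j\|_n\asymp\varrho$. With $e_j=h_j/\|h_j\|_n$, the average risk of $\hat g$ over these targets is at least

$$\frac1L\sum_j\Big(\|h_j\|_n^2\|e_j-\mathbf Se_j\|_n^2+\frac{\sigma^2L}n\|\mathbf Se_j\|_n^2\Big)\gtrsim\varrho^2,$$

because $L/n\asymp\varrho^2$. □

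### 6.5 Quantile regression

Fix a level $\tau$ with quantile function $q^\star$, and put

$$\mathcal L_u(x,y)=\rho_\tau\big(y-q^\star(x)-u(x)\big)-\rho_\tau\big(y-q^\star(x)\big).$$

Let $\mathrm P$ and $\mathrm P_n$ denote the population and empirical means, and let $F(\cdot\mid x)$ be the conditional distribution function. The density assumptions give

$$\mathrm P\mathcal L_u=\mathbb E\int_0^{u(X)}\big(F(q^\star(X)+z\mid X)-\tau\big)\,dz\gtrsim\int\Psi(u). \tag{21}$$

**Lemma 6.3.** *Fix $\vartheta,a>0$. Taking the supremum over functions with $\max_Q\|u_Q\|_{H^{m'}(I)}\le n^a$, we have*

$$\mathbb E\sup_u\Big\{(\mathrm P-\mathrm P_n)\mathcal L_u-\vartheta\int\Psi(u)-\vartheta\,rN(u)\Big\}\lesssim r^2 .$$

*Proof.* Let $V_Q(t)$ be the supremum of $\ell^{-d}|(\mathrm P-\mathrm P_n)(\mathcal L_u\mathbf 1_Q)|$ over $\|u_Q\|_{H^{m'}(I)}\le t$. The loss is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) therefore bound its moments by those of the linear Rademacher process. The latter is the norm of a Rademacher sum of bounded vectors in a Hilbert space, whose number of terms is binomial with mean $O(r^{-2})$. Hence

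$$\mathbb EV_Q(t)^b\lesssim_b(rt)^b\quad\text{for every }b\ge1 .$$

For a function $v$ on $I$, put $D=r^{-2}\big(\int_I\Psi(v)+r[v]\big)$. Then $[v]\le rD$ and $\|v\|_1\le r\sqrt D+r^2D$. Equation 8 gives

$$\|v\|_{H^{m'}(I)}/r\lesssim1+D^{(1+\nu)/2}+r^{1-\nu}D .$$

Thus $\|v\|_{H^{m'}(I)}>2^{j-1}r$ implies $1+D\gtrsim2^j\pi_j$, where $\pi_j=\min(2^j,1/r)^{(1-\nu)/2}$. The contribution of the cell $Q$ to the supremum is then at most $\ell^d$ times

$$V_Q(r)+\vartheta r^2+\sum_{j\ge1:\ 2^jr\le2n^a}\big(V_Q(2^jr)-c\vartheta r^22^j\pi_j\big)_+ .$$

By the moment bound, this has expectation $O\big(r^2+r^2\sum_j2^j\pi_j^{1-b}\big)$. Since $1/r$ grows polynomially, the last sum is bounded when $b$ is large. Summing over cells proves the lemma. □

*Proof of Theorem 4.1.* Put $\Delta_k=\hat q_k-q_k^\star$. Let $\mathcal T$ be the sum of $\sum_k\int\Psi(\Delta_k)$ and of the total penalty of the estimator.

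By Theorem 3.2, applied to $q_{k_0}^\star$ and to each increment, the true curves are feasible in Problem 7 with total penalty $O(r^2)$. Optimality and Equation 21 give

$$c\,\mathcal T\le\sum_k(\mathrm P-\mathrm P_n)\mathcal L^{(k)}_{\Delta_k}+Cr^2, \tag{22}$$

where $\mathcal L^{(k)}$ corresponds to the level $\tau_k$. Apply Lemma 6.1 to the anchor curve and to the increments, both fitted and true. Since $\|u\|_1\le1+\int\Psi(u)$, we obtain $\sum_krN(\Delta_k)\lesssim\mathcal T+r^2$.

Let $\bar Y=\frac1n\sum_i|y_i|$. Comparison with the zero functions bounds the fitted penalty by $K\bar Y$. Hence, for some constant $a_0$, all the norms $\|(\Delta_k)_Q\|_{H^m(I)}$ are at most $n^{a_0}(1+\bar Y)$. The event $\bar Y>n^{a_0+1}$ therefore contributes $O(\mathbb E\bar Y^2/n)=O(r^2)$ to the risk.

On the complementary event, Lemma 6.3 applies to every $\Delta_k$. Taking $\vartheta$ small enough, Equation 22 bounds $\mathcal T$ by $Cr^2$ plus a constant times the sum of the $K$ suprema in that lemma. These suprema are non-negative, and their expectations are $O(r^2)$. □
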